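\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\e}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\title[Growth of componentwise condition numbers]{The growth of componentwise condition numbers for complex linear ordinary differential equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Maset proved that, for a generic initial value, the relative condition number of $y_0\mapsto \e^{tA}y_0$ stays bounded and has an asymptotic form given by the dominant term of $\e^{tA}$. We determine how far these two results extend to $y_0\mapsto C\e^{tA}y_0$, with complex data. Suppose that $C$ is a single row, for example a component, and that the dominant eigenvalues have incommensurable differences. Then the condition number $K$ satisfies $\limsup_{t\to+\infty}K/t=+\infty$ for almost every $y_0$ in a cone with non-empty interior. No Diophantine or diagonalizability assumption is needed, and no order larger than $t$ is valid for all such matrices. More precisely, an integral test decides for every monotone rate whether it is exceeded. For an arbitrary $C\neq0$, the dominant term gives an asymptotic form for almost every $y_0$ if and only if it is not simultaneously incommensurable, defective and of rank one.
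\end{abstract}

\maketitle

\section{Introduction}

Consider the linear Ordinary Differential Equation (ODE)
\begin{equation*}
y'(t)=Ay(t),\qquad y(0)=y_0,
\end{equation*}
with $A\in\mathbb C^{n\times n}$ and $y_0\in\mathbb C^n$. Often only an observable $Cy(t)$ of the solution is required, where $C$ is a non-zero matrix with $n$ columns. The basic example is one component of $y(t)$. Our subject is the long-time \emph{relative conditioning} of the problem
\begin{equation}\label{problem}
y_0\mapsto C\e^{tA}y_0 .
\end{equation}

For $C=I$, Maset \cite{M} established two facts, valid for every $A$ and a generic $y_0$.
\begin{itemize}
\item[A] The condition number stays bounded as $t\to+\infty$.
\item[B] An asymptotic form of the condition number is obtained by replacing $\e^{tA}$ with its dominant term.
\end{itemize}
Both rest on the absence of cancellation in the dominant term. The problem (\ref{problem}) is one of the extensions proposed at the end of \cite{M}. Componentwise errors for real ODEs had been considered by Farooq and Maset \cite{FM}.

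In an observable, cancellation can occur. For a complex ODE, a generic component never vanishes, but with three or more incommensurable frequencies it may come arbitrarily close to zero. This is familiar from Lagrange's mean motion problem \cite{Bohl}. The questions are how large the condition number then becomes, and whether B survives. We obtain the following answers.
\begin{itemize}
\item For a single row with incommensurable dominant eigenvalues, the condition number exceeds every multiple of $t$ at arbitrarily large times, for almost every initial value subject to cancellation (Corollary \ref{linear}). This follows from an exact integral test (Theorem \ref{law}). The order $t$ is optimal, and there is no such universal lower bound for two rows (Theorem \ref{sharp}).
\item For an arbitrary $C$, fact B holds almost everywhere, except in one precisely described situation, which first occurs for $n=6$ (Theorem \ref{forms}).
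\end{itemize}

The closest earlier results belong to metric Diophantine approximation. Following Kurzweil \cite{Ku}, D.~H.~Kim \cite{Kim} proved that $\liminf_m m\dist(m\theta-s,\mathbb Z)=0$ for every irrational $\theta$ and almost every $s$. Fuchs and Kim \cite{FK} proved that, for positive non-increasing $\psi$, the inequality $\dist(m\theta-s,\mathbb Z)<\psi(m)$ has infinitely many solutions for almost every $s$ if and only if
\begin{equation}\label{FK}
\sum_i\ \sum_{q_i\le m<q_{i+1}}\min\{\psi(m),\dist(q_i\theta,\mathbb Z)\}=+\infty,
\end{equation}
where the $q_i$ are the continued fraction denominators of $\theta$. For three non-defective dominant eigenvalues, Theorem \ref{law} is essentially their theorem. Versions of Kurzweil's theorem on higher-dimensional tori, such as \cite{TK,KN}, concern the approach of an orbit to a point. In our problem, the target is a set of codimension two, in general curved, and it moves with $t$ when Jordan blocks are present. We are not aware of an earlier test for such targets that applies to all frequencies. The motion of the target does change the test (Remark \ref{remlaw}).

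\subsection{The condition number}

Fix arbitrary norms for initial values and for observables, and use the induced matrix norm. Put $\widehat y_0:=y_0/\|y_0\|$. A perturbation $\varepsilon\|y_0\|\widehat z_0$ of $y_0\neq0$, with $\|\widehat z_0\|=1$, gives the observable the relative error $\varepsilon\|C\e^{tA}\widehat z_0\|/\|C\e^{tA}\widehat y_0\|$. The largest magnification of $\varepsilon$ is
\begin{equation*}
K_C(t,y_0):=\frac{\|C\e^{tA}\|}{\|C\e^{tA}\widehat y_0\|}\in[1,+\infty].
\end{equation*}
For $C=I$, this is the pointwise condition number of \cite{M}. When $C$ is a single row, we denote it by $c$.

\subsection{Plan of the paper}

Section \ref{s2} introduces the dominant term. Section \ref{s3} gives the growth law for a single row and shows that the linear lower bound is optimal. Section \ref{s4} decides when B holds, and Section \ref{s5} draws conclusions. The technical work is in three appendices: lattice point estimates in Appendix \ref{appA}, and the two halves of the integral test in Appendices \ref{appB} and \ref{appC}.

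``Almost every'' refers to the Lebesgue measure, denoted by $\vol$. The Euclidean norm is $|\cdot|$ and $\mathbb B$ is its open unit ball. We write $a\sim b$ if $a/b\to1$ as $t\to+\infty$. We write $a\lesssim b$ if $a$ is at most $b$ times a constant that, unless otherwise stated, depends only on $A$, $C$ and the norms.

\section{Asymptotic forms}\label{s2}

\subsection{The dominant term}

Let $P_{j0}$ be the spectral projection of the eigenvalue $\lambda_j$ of $A$ and let $P_{jl}:=P_{j0}(A-\lambda_jI)^l$. Then
\[
C\e^{tA}=\sum_j\e^{\lambda_jt}\sum_{l\ge0}\frac{t^l}{l!}CP_{jl}.
\]
Let $r$ be the largest real part of an eigenvalue with $CP_{j0}\ne0$. Let $L$ be the largest $l$ such that $CP_{jl}\neq0$ for some eigenvalue of real part $r$. The \emph{dominant eigenvalues} are those of real part $r$ with $CP_{jL}\ne0$. We number them as $\lambda_j=r+\ii\omega_j$, $j\in\{1,\dots,k\}$, with $\omega_2>\omega_1$ if $k\ge2$, and we set
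\[
Q(t):=\sum_{j=1}^k\e^{\ii\omega_jt}CP_{jL}.
\]
Thus
\begin{equation}\label{expansion}
L!\,t^{-L}\e^{-rt}C\e^{tA}=Q(t)+O(1/t),
\end{equation}
and the remainder is exponentially small if $L=0$.

We have $Q(t)=Q(0)U(t)$, where $U(t):=I+\sum_{j\le k}(\e^{\ii\omega_jt}-1)P_{j0}$ is a bounded group, and $Q(0)P_{j0}=CP_{jL}\ne0$ for $j\le k$. Hence $Q(t)$ has a constant rank $\rho\ge1$, and its $\rho$-th singular value stays away from zero.

The dominant term is called \emph{defective} if $L\ge1$. It is called \emph{incommensurable} if $k\ge3$ and at least one of the numbers
\begin{equation}\label{alpha}
\alpha_j:=\frac{\omega_j-\omega_1}{\omega_2-\omega_1},\qquad j\in\{1,\dots,k\},
\end{equation}
is irrational, and \emph{commensurable} otherwise. Finally, define
\[
K_{C,\infty}(t,y_0):=\frac{\|Q(t)\|}{\|Q(t)\widehat y_0\|},\qquad
\mathcal S:=\Big\{y_0\in\mathbb C^n:\ \inf_{t\in\mathbb R}\|Q(t)y_0\|=0\Big\}.
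\]
For $C=I$, $K_{C,\infty}$ is the generic asymptotic condition number of \cite{M}. We call $\mathcal S$ the \emph{cancellation cone}.

\begin{lemma}\label{small}
Let $F$ be an $M$-Lipschitz matrix function on an interval of length one, whose $\rho$-th singular value is at least $1/M$. For $\epsilon>0$, we have
\[
\vol\{v\in\mathbb B:\ \min_t|F(t)v|\le\epsilon\}\lesssim\epsilon^{2\rho-1},
\]
with a constant depending only on $M$ and the dimension.
\end{lemma}

\begin{proof}
We may assume $\epsilon\le1$. Take a grid of at most $2/\epsilon$ times that is $\epsilon$-dense in the interval. A vector in our set satisfies $|F(t)v|\le(1+M)\epsilon$ at some grid time. By the singular value decomposition, each of these conditions defines a subset of $\mathbb B$ of volume $\lesssim\epsilon^{2\rho}$.
\end{proof}

The next proposition collects the cases in which A or B carries over.

\begin{proposition}\label{easy}\quad
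\begin{itemize}
\item[1)] If $y_0\notin\mathcal S$, then $K_{C,\infty}(t,y_0)$ is bounded and $K_C(t,y_0)\sim K_{C,\infty}(t,y_0)$.
\item[2)] If the dominant term is commensurable, then $\vol\mathcal S=0$.
\item[3)] If $L=0$ or $\rho\ge2$, then $K_C(t,y_0)\sim K_{C,\infty}(t,y_0)$ for almost every $y_0$.
\end{itemize}
\end{proposition}

\begin{proof}
Point 1) follows from (\ref{expansion}). In 2), $\e^{-\ii\omega_1t}Q(t)$ is periodic: cover a period by unit intervals and let $\epsilon\to0$ in Lemma \ref{small}. For 3), let $a>1/(2\rho-1)$. Apply the lemma on $[\nu,\nu+1]$ with $\epsilon=\nu^{-a}$, $\nu=1,2,\dots$. By the Borel--Cantelli lemma, almost every $y_0\in\mathbb B$ satisfies $|Q(t)y_0|\ge t^{-a}$ for large $t$. The remainder in (\ref{expansion}) is negligible in comparison, if we take $a=2$ for $L=0$ and $a=1/2$ for $\rho\ge2$.
\end{proof}

\subsection{Notations for a single row}\label{row}

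Let $C=c$ be a row with an incommensurable dominant term. Replacing $A$ with $2\pi(A-\lambda_1I)/(\omega_2-\omega_1)$ only rescales time in $K_c$ and $K_{c,\infty}$. It leaves $L$, $\mathcal S$ and the $\alpha_j$ unchanged. After this normalization, $\lambda_j=2\pi\ii\alpha_j$, with $\alpha_1=0$ and $\alpha_2=1$.

If $L\ge1$, let $\lambda_j=2\pi\ii\alpha_j$, $k<j\le k'$, be the other eigenvalues of real part zero with $cP_{j,L-1}\ne0$. Introduce the coordinates
\[
\xi_j:=cP_{jL}y_0\quad(j\le k),\qquad \zeta_j:=L\,cP_{j,L-1}y_0\quad(j\le k').
\]
If $L=0$, we put $k'=k$ and there are no coordinates $\zeta_j$. The rows defining the coordinates are linearly independent. Indeed, multiplying a vanishing combination on the right by $P_{j1}$ shows that the coefficient of $cP_{j,L-1}$ is zero for $j\le k$. Multiplication by $P_{j0}$ then gives the same for the other coefficients. So $y_0\mapsto v:=(\xi,\zeta)\in\mathbb C^N$ is onto, and null sets of vectors $v$ have null preimages.

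With $e_j(t):=\e^{2\pi\ii\alpha_jt}$, define rows $f_0(t)$, $f_1(t)$ and $f(t)$, $t\geq1$, by
\[
f_0(t)v:=\sum_{j=1}^ke_j(t)\xi_j,\qquad f_1(t)v:=\sum_{j=1}^{k'}e_j(t)\zeta_j,\qquad f(t):=f_0(t)+\frac{f_1(t)}t,
\]
where $f_1:=0$ if $L=0$. Then $Q(t)y_0=f_0(t)v$ and
\begin{equation}\label{two}
L!\,t^{-L}c\,\e^{tA}y_0=f(t)v+O(t^{-2}).
\end{equation}
We write $v=(\xi_1,w)$, with $w\in\mathbb C^{N-1}$. Observe that the coefficient of $\xi_1$ in $f(t)v$ is always $1$.

Let $\alpha:=(\alpha_1,\dots,\alpha_k)$, and let $\mathbb T$ be the closure of $\mathbb R\alpha$ in $\mathbb R^k/\mathbb Z^k$. Consider the proper smooth map
\[
\Psi:\mathbb T\times\mathbb C^{N-1}\to\mathbb C^N,\qquad \Psi(\theta,w):=\Big(-\sum_{j=2}^k\e^{2\pi\ii\theta_j}\xi_j,\ w\Big),
\]
and its image $\mathcal S'$. We have $y_0\in\mathcal S$ if and only if $v\in\mathcal S'$. Let $\mu$ be the image under $\Psi$ of the product of the Haar probability measure and the Lebesgue measure.

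\begin{lemma}\label{cone}
The cones $\mathcal S'$ and $\mathcal S$ have non-empty interior. A Borel set $E\subseteq\mathcal S'$ with $\mu(E)=0$ has volume zero.
\end{lemma}

\begin{proof}
The closed subgroup $\mathbb T\cap\{\theta_2=0\}$ contains the infinite set $\mathbb Z\alpha$. So it has a tangent vector $u$ with $u_j\ne0$ for some $j\ge3$. Take $\theta=0$, $\xi_2=1$, $\xi_j=\ii$, and the other coordinates of $w$ equal to zero. The derivatives of the sum in $\Psi$ along $\alpha$ and $u$ are $2\pi\ii(1+\ii\alpha_j)$ and $-2\pi u_j$. They are independent over $\mathbb R$, so $\Psi$ is a submersion at this point. This proves the first statement.

By Sard's theorem, almost all of $\mathcal S'$ is the image of the open set where $\Psi$ is a submersion. This open set is covered by countably many coordinate boxes in which $\Psi$ is a projection. The second statement now follows from Fubini's theorem.
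\end{proof}

\section{The asymptotic behavior of $K_c(t,y_0)$}\label{s3}

\subsection{The return distance}

Assume that the dominant term is incommensurable. For an integer $m$, let $\langle m\alpha\rangle:=\max_{j\le k}\dist(m\alpha_j,\mathbb Z)$, with the $\alpha_j$ of (\ref{alpha}). We define the \emph{return distance}
\begin{equation}\label{eta}
\eta(t):=\min_{\substack{m\in\mathbb Z\\ 1\le m\le t}}\Big(\langle m\alpha\rangle+\frac{Lm}{t^2}\Big),\qquad t\ge1 .
\end{equation}
It is positive and non-increasing. For a positive non-increasing function $\psi$ on $(0,+\infty)$, let
\[
J(\psi):=\int_1^{+\infty}\min\{\psi(t),\eta(t)\}\,dt .
\]
Finiteness of $J(\psi)$ is unaffected when $\psi$ is multiplied by a positive constant. It is also unaffected when the argument of $\psi$ is rescaled, since for $a\ge1$
\[
\min\{\psi(at),\eta(at)\}\le\min\{\psi(at),\eta(t)\}\le\min\{\psi(t),\eta(t)\}.
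\]
Therefore, we can use the normalization of Subsection \ref{row} in all proofs.

Let $m_1:=1$, let $m_{i+1}$ be the least $m>m_i$ with $\langle m\alpha\rangle<\langle m_i\alpha\rangle$, and put $\delta_i:=\langle m_i\alpha\rangle$. This sequence is infinite. The first two points below are standard facts on best approximations (see \cite{La}).

\begin{lemma}\label{best}
Let $i\ge2$.
\begin{itemize}
\item[1)] At most $3^k$ terms of the sequence lie in $[m_i,2m_i]$.
\item[2)] For $1\le m<m_i$, we have $\langle m\alpha\rangle\ge1/(2m_i)$. Hence $\eta\ge1/(2m_i)$ on $[1,m_i)$.
\item[3)] For $m_i\le t<m_{i+1}$, we have $\eta(t)\ge\delta_i$ and, if $L\ge1$, also $\eta(t)\ge m_i/(2t^2)$.
\end{itemize}
\end{lemma}

\begin{proof}
Choose $x_i\equiv m_i\alpha$ modulo $\mathbb Z^k$ with $\|x_i\|_\infty=\delta_i$. The points $x_j$ with $m_j\in[m_i,2m_i]$ lie in $[-\delta_i,\delta_i]^k$. They are $\delta_i$-separated in the maximum norm, because the differences of these $m_j$ are at most $m_i$. This gives 1). The vector $m_ix_{i-1}-m_{i-1}x_i$ is an integer vector. It is non-zero since $m_i\delta_{i-1}>m_{i-1}\delta_i$, and its maximum norm is at most $2m_i\delta_{i-1}$. So $\delta_{i-1}\ge1/(2m_i)$, which gives 2). The first bound in 3) holds by definition. For the second, use 2) for $m<m_i$ and the term $Lm/t^2$ for $m\ge m_i$.
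\end{proof}

\subsection{The growth law}

The following two propositions, in the notations of Subsection \ref{row}, are proved in Appendices \ref{appB} and \ref{appC}.

\begin{proposition}\label{conv}
If $J(\psi)<+\infty$, then almost every $v\in\mathbb C^N$ satisfies $|f(t)v|>\psi(t)$ for all large $t$.
\end{proposition}

\begin{proposition}\label{div}
If $J(\psi)=+\infty$, then for almost every $v\in\mathcal S'$ there is a sequence $t_\nu\to+\infty$ with $|f(t_\nu)v|\le\psi(t_\nu)$ and, if $L\ge1$, with $\inf_\nu|f_1(t_\nu)v|>0$.
\end{proposition}

They lead to our main theorem.

\begin{theorem}\label{law}
Let $A\in\mathbb C^{n\times n}$, let $c$ be a non-zero row with an incommensurable dominant term, and let $\psi$ be positive and non-increasing.
\begin{itemize}
\item[a)] If $J(\psi)<+\infty$, then $\lim\limits_{t\to+\infty}\psi(t)K_c(t,y_0)=0$ for almost every $y_0\in\mathbb C^n$.
\item[b)] If $J(\psi)=+\infty$, then $\limsup\limits_{t\to+\infty}\psi(t)K_c(t,y_0)=+\infty$ for almost every $y_0$ in the cone $\mathcal S$, which has non-empty interior.
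\end{itemize}
\end{theorem}

\begin{proof}
Proposition \ref{conv}, applied to $t^{-3/2}$, shows that the remainder in (\ref{two}) is almost always negligible. Hence, for almost every $y_0$,
\begin{equation}\label{twoterm}
K_c(t,y_0)\sim\frac{\|Q(t)\|\,\|y_0\|}{\|f(t)v\|}.
\end{equation}
Here $\|Q(t)\|$ is bounded and away from zero. For a), apply Proposition \ref{conv} to $l\psi$, and for b) apply Proposition \ref{div} to $\psi/l$, for $l=1,2,\dots$. The interior of $\mathcal S$ is non-empty by Lemma \ref{cone}.
\end{proof}

The function $\eta$ depends on the arithmetic of the frequencies, but the next bounds do not.

\begin{corollary}\label{linear}
Let $c$ be a non-zero row with an incommensurable dominant term. For almost every $y_0\in\mathcal S$, we have
\[
\limsup_{t\to+\infty}\frac{K_c(t,y_0)}t=+\infty\qquad\text{and}\qquad\lim_{t\to+\infty}\frac{K_c(t,y_0)}{t(\log t)^{a}}=0\quad\text{for all }a>1 .
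\]
\end{corollary}

\begin{proof}
By 2) in Lemma \ref{best}, the integral of $\min\{1/t,\eta(t)\}$ over $[m_i/2,m_i]$ is at least $1/4$ for every $i\ge2$. So $J(1/t)=+\infty$. The second statement follows from the integrability of $1/(t(\log t)^a)$ at infinity.
\end{proof}

Together with Proposition \ref{easy}, this gives a dichotomy for \emph{every} matrix and every component. For almost every initial value, the condition number is either bounded for large $t$, or it is not $O(t)$.

\begin{remark}\label{remlaw}\quad
\begin{itemize}
\item[1.] The growth does not require a worst perturbation. Along a sequence of times realizing b), a subsequence of the rows $c\e^{tA}/\|c\e^{tA}\|$ converges. Every fixed direction $\widehat z_0$ outside the kernel of the limit gives the same conclusion.
\item[2.] For $k=3$ and $L=0$, the condition $J(\psi)=+\infty$ is equivalent to (\ref{FK}). Jordan blocks change the test. To see this, choose $\alpha_3$ with $m_{i+1}\ge i^3m_i$, and let $\psi=1/(i^2m_i)$ on $((i-1)m_{i-1},im_i]$ for large $i$. Recall that $\delta_i\le1/m_{i+1}$ for a single irrational number. If $L=0$, this interval contributes at most $i^{-2}+im_i\delta_i\le2i^{-2}$, so $J(\psi)<+\infty$. If $L\ge1$, then $\eta\ge\psi/2$ on $[m_i,im_i]$ by 3) in Lemma \ref{best}. The contribution is at least $(i-1)/(2i^2)$, so $J(\psi)=+\infty$.
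\end{itemize}
\end{remark}

\begin{example}
Take $A=\ii\operatorname{diag}(0,1,\sqrt2)$, $c=[\,1\ 1\ 1\,]$ and the Euclidean norm. In a suitable orthonormal basis, $cy(t)$ is a multiple of a component. The matrix $\e^{tA}$ is unitary, so all the normwise condition numbers of \cite{M} are equal to $1$.

By Kronecker's theorem, $y_0\in\mathcal S$ exactly when the moduli of its three entries satisfy the triangle inequalities. For a standard complex Gaussian vector, a given one of these inequalities fails with probability
\[
\int_0^\infty\!\!\int_0^\infty4ab\,\e^{-a^2-b^2-(a+b)^2}\,da\,db=\frac12\int_0^\infty\frac{u\,du}{(1+u+u^2)^2}=\frac13-\frac\pi{9\sqrt3}.
\]
Thus $\mathcal S$ occupies the fraction $\pi/(3\sqrt3)\approx0.60$ of the unit sphere. Since $\sqrt2$ is badly approximable, $\eta(t)\gtrsim1/t$. By Theorem \ref{law}, $\limsup K_c(t,y_0)/(t\log t)=+\infty$ almost everywhere on $\mathcal S$.
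\end{example}

\subsection{Can the linear lower bound be improved?}

The next theorem shows that the bound can be neither raised nor extended to two rows. Its second part uses the idea behind Khintchine's singular vectors \cite{Kh}.

\begin{theorem}\label{sharp}
Let $\chi$ be positive and non-decreasing, with $\chi(t)\to+\infty$.
\begin{itemize}
\item[a)] There are a skew-Hermitian $A\in\mathbb C^{3\times3}$ and a row $c$, with an incommensurable dominant term, such that $K_c(t,y_0)=o(t\chi(t))$ for almost every $y_0$.
\item[b)] There are a skew-Hermitian $A\in\mathbb C^{6\times6}$ and $C\in\mathbb C^{2\times6}$ such that $\limsup K_C(t,y_0)=+\infty$ on a non-empty open set of initial values, but $K_C(t,y_0)=o(\chi(t))$ for almost every $y_0$.
\end{itemize}
\end{theorem}

\begin{proof}
Let $c=[\,1\ 1\ 1\,]$ and $A_\theta:=\ii\operatorname{diag}(0,1,\theta)$, with $\theta$ irrational.

For a), put $\psi(t)=1/(t\chi(t))$. By dominated convergence,
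\[
\int_0^M\min\Big\{\psi(t),\frac1M\Big\}dt=\int_0^1\min\Big\{\frac1{u\chi(Mu)},1\Big\}du\to0,\qquad M\to+\infty .
\]
Choose the continued fraction of $\theta$ so that this integral is at most $2^{-i}$ for $M=q_{i+1}$. For $A_\theta$, we have $\eta\le1/q_{i+1}$ on $[q_i,q_{i+1})$. So $J(\psi)<+\infty$ and Theorem \ref{law} applies.

For b), start from $h_1=2$, $h_2=4$ and $T_{-1}=T_0=0$. For $i=1,2,\dots$, choose first a time $T_i\ge T_{i-1}+1$ and then a power of two $h_{i+2}\ge h_{i+1}^2$ such that
\[
\chi(T_i)\ge2^{i+1}h_{i+1}\qquad\text{and}\qquad h_{i+2}\ge2^ih_iT_i .
\]
Let $\theta_1$ and $\theta_2$ be the sums of $1/h_i$ over odd and even $i$, respectively. Their binary expansions show that they are irrational. Let $\psi_1=2^{-i}/h_i$ on $(T_{i-2},T_i]$ for odd $i$, and define $\psi_2$ in the same way with even $i$.

For $A_{\theta_1}$, odd $i$ and $t\ge h_i$, we have $\eta(t)\le2h_i/h_{i+2}$. So $(T_{i-2},T_i]$ contributes at most $2^{-i}+2h_iT_i/h_{i+2}\le3\cdot2^{-i}$ to $J(\psi_1)$. Thus $J(\psi_1)<+\infty$ for $A_{\theta_1}$, and likewise $J(\psi_2)<+\infty$ for $A_{\theta_2}$. Moreover, on $(T_{i-1},T_i]$ with $i\ge2$,
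\[
\max\{\psi_1(t),\psi_2(t)\}\ge2^{-i}/h_i\ge1/\chi(t).
\]
Choose $b>0$ such that $1,\theta_1,b,b\theta_2$ are rationally independent. Put $A=\operatorname{diag}(A_{\theta_1},bA_{\theta_2})$ and $C=\operatorname{diag}(c,c)$. Theorem \ref{law} applied to the two blocks gives $\chi(t)\|C\e^{tA}y_0\|\to+\infty$ almost everywhere. Since $\|C\e^{tA}\|$ is bounded and away from zero, this means $K_C=o(\chi)$. If the moduli in both halves of $y_0$ satisfy the strict triangle inequalities, Kronecker's theorem gives $\liminf\|C\e^{tA}y_0\|=0$.
\end{proof}

\section{Is $K_{C,\infty}(t,y_0)$ an asymptotic form of $K_C(t,y_0)$?}\label{s4}

In the defective case, the remainder in (\ref{expansion}) has order $1/t$. This is exactly the scale of the lower bound in Corollary \ref{linear}, and it leads to a complete answer.

\begin{theorem}\label{forms}
Let $A\in\mathbb C^{n\times n}$ and $C\ne0$. We have $K_C(t,y_0)\sim K_{C,\infty}(t,y_0)$ for almost every $y_0$ if and only if the dominant term is not simultaneously incommensurable, defective and of rank one.

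If it has all three properties, then $\mathcal S$ has non-empty interior and, for almost every $y_0\in\mathcal S$,
\[
\liminf_{t\to+\infty}\frac{K_C(t,y_0)}{K_{C,\infty}(t,y_0)}=0 .
\]
If, in addition, $C$ is a single row, then the upper limit of this ratio is $+\infty$ for almost every $y_0\in\mathcal S$.
\end{theorem}

\begin{proof}
If one of the properties is missing, use Proposition \ref{easy}. Now assume all three. The range of $Q(t)=Q(0)U(t)$ is spanned by a fixed vector $b$. Take a row $\ell$ with $\ell b=1$, so that $Q(t)=b\ell Q(t)$, and put $c=\ell C$. Then $c$ and $C$ have the same $r$, $L$, dominant eigenvalues and cone $\mathcal S$. For large $t$, we have $K_C/K_{C,\infty}\lesssim K_c/K_{c,\infty}$. So it suffices to consider a row. By (\ref{twoterm}), almost everywhere,
\[
\frac{K_c(t,y_0)}{K_{c,\infty}(t,y_0)}\sim\frac{|f_0(t)v|}{|f(t)v|}.
\]

Let $\chi(t):=1+\int_1^t\min\{1/s,\eta(s)\}ds$ for $t\geq1$. We saw in Corollary \ref{linear} that $\chi(t)\to+\infty$. For $\psi(t)=1/(t\chi(t))$, we have $\min\{\psi,\eta\}\ge\chi'/\chi$ almost everywhere, so $J(\psi)=+\infty$. For almost every $v\in\mathcal S'$, Proposition \ref{div} gives times $t_\nu$ with $t_\nu f(t_\nu)v\to0$ and $f_1(t_\nu)v$ away from zero. Then $t_\nu f_0(t_\nu)v$ is eventually away from zero, and the upper limit is $+\infty$.

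For the lower limit, apply the same argument to $f_0$ alone, i.e., to the case $L=0$ with the same $\alpha$. Membership in $\mathcal S'$ depends only on $\xi$. For almost every such $\xi$, we obtain times $t_\nu$, independent of $\zeta$, with $t_\nu f_0(t_\nu)v\to0$. Along a subsequence, $f_1(t_\nu)$ converges to a non-zero row. For $\zeta$ outside its kernel, $t_\nu f(t_\nu)v$ has a non-zero limit, and so the ratio tends to zero. Fubini's theorem concludes the proof.
\end{proof}

\begin{remark}
The exceptional situation requires three defective eigenvalues. So B holds almost everywhere for all observables if $n\le5$. It fails for the first component of the companion system of
\[
D^2(D-\ii)^2(D-\ii\sqrt2)^2u=0,\qquad D=\frac d{dt},
\]
where $n=6$. For a single row, (\ref{twoterm}) shows that one further term in the denominator repairs the formula almost everywhere.
\end{remark}

\section{Conclusion}\label{s5}

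We have examined the two generic conclusions of \cite{M} for the problem (\ref{problem}) with complex data.
\begin{itemize}
\item For a single row, boundedness for large $t$ holds almost everywhere exactly when the dominant term is commensurable. See Proposition \ref{easy} and Corollary \ref{linear}.
\item Otherwise, the almost everywhere growth on the cancellation cone is determined by the integral $J(\psi)$. It is never $O(t)$, and $t$ is the best universal rate. See Theorems \ref{law} and \ref{sharp}.
\item For any observable, the asymptotic formula is valid almost everywhere unless the dominant term is incommensurable, defective and of rank one. For a component in this situation, the formula is wrong by unbounded factors in both directions on almost all of the cancellation cone. See Theorem \ref{forms}.
\end{itemize}
We have not determined an exact growth law for dominant terms of rank two or more.

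\appendix

\section{Lattice point results}\label{appA}

For an integer $m$ and integers $p_3,\dots,p_{k'}$, write
\[
x=(m\alpha_j-p_j)_{3\le j\le k},\qquad\widetilde x=(m\alpha_j-p_j)_{k<j\le k'} .
\]
The points $(m,x)$ form a lattice $\Gamma\subset\mathbb R^{k-1}$. For $T\ge1$ and $0<R\le1/2$, let
\[
Z_T(R):=\{(m,x)\in\Gamma:\ |m|\le2T,\ |x|\le R\}.
\]
A non-zero point of $Z_T(R)$ has $m\ne0$, since $R<1$. It also has $x\ne0$, by incommensurability.

\begin{lemma}\label{lat1}\quad
\begin{itemize}
\item[1)] If $Z_T(R)$ is not contained in a line, then $\#Z_T(R)\lesssim TR$.
\item[2)] For each $T$ there are unit vectors $u_T^1,u_T^2\in\mathbb R^{k-2}$ with the following property. For $0<\beta<1$, the sum of $1/|x|$ over the points $(m,x)\in Z_T(1/2)$ such that
\begin{equation}\label{outside}
\dist(x,\mathbb Ru_T^i)>\beta|x|\quad\text{for both }i=1,2
\end{equation}
is $\lesssim T/\beta$.
\end{itemize}
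\end{lemma}

\begin{proof}
Let the span $V$ of $Z_T(R)$ have dimension $j\ge1$, and let $\mathcal C:=V\cap\{|m|\le2T,\ |x|\le R\}$. The parallelepiped generated by $j$ independent points of $Z_T(R)$ lies in $j\mathcal C$ and contains a fundamental domain of $\Gamma\cap V$. The translates of this domain by the points of $Z_T(R)$ are disjoint and lie in $(j+1)\mathcal C$. Its $j$-dimensional volume is $\gtrsim1$, because $\Gamma$ is a fixed linear image of $\mathbb Z^{k-1}$. So $\#Z_T(R)\lesssim\vol_j\mathcal C$.

Write $V=\mathbb R(1,a)+(\{0\}\times V_0)$, with $\dim V_0=j-1$ and $a\perp V_0$. A point of $V$ has $x=ma+x_0$, with $x_0\in V_0$. Any non-zero point of $Z_T(R)$ shows that $|a|\le1/2$. Therefore
\begin{equation}\label{count}
\#Z_T(R)\lesssim\min\{T,R/|a|\}\,R^{j-1}.
\end{equation}
This gives 1).

For 2), split the sum into the shells $R/2<|x|\le R$, with $R=1/2,1/4,\dots$. The corresponding spaces $V$ are nested, so there is at most one of each dimension. A shell with $j\ge3$ contributes $\lesssim TR$ by (\ref{count}), and these contributions add up to $\lesssim T$. In the shells with $j=1$, all vectors $x$ lie on one line, and we take $u_T^1$ along it. For $j=2$, take $u_T^2\in V_0$. Then $\dist(x,\mathbb Ru_T^2)=|m||a|\le2T|a|$, so (\ref{outside}) forces $R<4T|a|/\beta$. Such a shell contributes $\lesssim R/|a|$ by (\ref{count}), and the geometric sum is $\lesssim T/\beta$. If a dimension does not occur, the corresponding unit vector is arbitrary.
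\end{proof}

\begin{lemma}\label{lat2}
Let $\Lambda$ be a lattice in a Euclidean space, let $z_*$ be a shortest non-zero vector of $\Lambda$, and let $\Lambda(R):=\{z\in\Lambda:|z|\le R\}$. With an absolute constant,
\[
\sum_{z\in\Lambda(R)\setminus\mathbb Rz_*}\frac1{|z|}\lesssim\frac{\#\Lambda(R)}R .
\]
\end{lemma}

\begin{proof}
Let $a\le R$ and suppose that $\Lambda(a)$ contains a point $z\notin\mathbb Rz_*$. We claim that $\#\Lambda(a)\lesssim(a/R)^2\#\Lambda(R)$. We may assume $a\le R/10$. Every point of the plane spanned by $z$ and $z_*$ is within distance $a$ of $\Lambda$. A square grid of side $5a$ in this plane has $\gtrsim(R/a)^2$ points of norm at most $R/2$. Move each of them by at most $a$ to a point of $\Lambda$. The translates of $\Lambda(a)$ by these lattice points are disjoint subsets of $\Lambda(R)$, which proves the claim. Now sum over the shells $a/2<|z|\le a$, with $a=R,R/2,\dots$.
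\end{proof}

\section{Proof of Proposition \ref{conv}}\label{appB}

We adapt the convergence argument of \cite{FK}. By scaling, it suffices to consider $v\in\mathbb B$. Let $\phi:=\min\{\psi,\eta\}$, which is non-increasing and integrable. If a sequence $a_i\ge4$ has boundedly many terms in each interval $[T,2T]$, then
\begin{equation}\label{lacunary}
\sum_ia_i\phi(a_i/2)\le4\sum_i\int_{a_i/4}^{a_i/2}\phi(t)\,dt<+\infty .
\end{equation}
Below, $i$ is large. By 1) in Lemma \ref{best}, (\ref{lacunary}) applies to any choice of $a_i\in[m_i,m_{i+1})$. In particular, $m_i\phi(m_i/2)\to0$. Since $\eta(m_i/2)\ge1/(2m_i)$, we have $\phi(m_i/2)=\psi(m_i/2)$ for large $i$. Hence
\begin{equation}\label{first}
\sum_im_i\psi(m_i)<+\infty .
\end{equation}

For an integer $\nu\ge1$, let
\[
g_\nu(v):=\min_{\nu\le t\le\nu+1}|f(t)v|,\qquad E_\nu:=\{v\in\mathbb B:g_\nu(v)\le\psi(\nu)\}.
\]
We must show that almost every $v$ lies in only finitely many $E_\nu$. By Lemma \ref{small}, $\vol\{v\in\mathbb B:g_\nu(v)\le\epsilon\}\lesssim\epsilon$. So the sets $E_\nu$ with $\psi(\nu)\le\eta(\nu)$ have summable volumes.

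Consider the integers $\nu\in[m_i,m_{i+1})$ with $\psi(\nu)>\eta(\nu)$, if there are any. Let $a_i$ be the first and $b_i$ the last. Each is of the form $\nu_0+lm_i$, with $a_i\le\nu_0<a_i+m_i$ and $0\le lm_i\le b_i-a_i$. For $t\ge a_i$, we have $|f(t+lm_i)-f(t)|\lesssim l\delta_i+L/a_i$. Hence, on $E_\nu$,
\[
g_{\nu_0}(v)\lesssim\psi(m_i)+\frac{(b_i-a_i)\delta_i}{m_i}+\frac L{a_i}.
\]
There are $m_i$ values of $\nu_0$, so the union of these sets $E_\nu$ has volume
\[
\lesssim m_i\psi(m_i)+(b_i-a_i)\delta_i+\frac{Lm_i}{a_i}.
\]
The first term is summable by (\ref{first}). By 3) in Lemma \ref{best}, $\phi\ge\phi(b_i)=\eta(b_i)\ge\delta_i$ on $[a_i,b_i]$. These intervals are disjoint, so the second term is summable. By the same point 3), the third term is $\lesssim a_i\eta(a_i)=a_i\phi(a_i)$, which is summable by (\ref{lacunary}). The Borel--Cantelli lemma completes the proof. \qed

\section{Proof of Proposition \ref{div}}\label{appC}

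We use a second moment argument, averaging over the coefficients as in Kaufman's proof of the projection theorem \cite{Ka}. In our situation that argument loses a logarithm, which would spoil the test. By Appendix \ref{appA}, the loss comes from at most three directions at each time scale. We remove them by a transversality condition. As before, it suffices to consider $v\in\mathbb B$.

\subsection{The first moment}

From now on, $T\geq1$ is a power of two and $[T,2T)$ is called a \emph{block}. On this block, put
\[
\epsilon(t):=\epsilon_T:=\min\{\psi(2T),\eta(2T),1/(2T)\}.
\]
The function $\epsilon$ is non-increasing and $\epsilon(t)\le\min\{\psi(t),1/t\}$. By Cauchy's condensation test, $J(\psi)=+\infty$ implies $\sum_TT\epsilon_T=+\infty$. Each term is at most $1/2$. So there are successive disjoint intervals $I_\nu$, each a union of blocks, with
\begin{equation}\label{mass}
1\le\int_{I_\nu}\epsilon(t)\,dt\le2 .
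\end{equation}
Define
\[
X_\nu(v):=\int_{I_\nu}\mathbf 1\{|f(t)v|\le\epsilon(t)\}\,\frac{dt}{\epsilon(t)} .
\]
Let $\varphi\ge0$ be continuous with compact support in $\mathbb C^N$. For fixed $w$, the condition $|f(t)v|\le\epsilon(t)$ defines a disc of radius $\epsilon(t)$ in the variable $\xi_1$. For bounded $w$, its center is within $O(1/t)$ of the first coordinate of $\Psi(t\alpha,w)$. Therefore
\[
\int_{|f(t)v|\le\epsilon(t)}\varphi(v)\,dv=\pi\epsilon(t)^2\Big(\int\varphi(\Psi(t\alpha,w))\,dw+o(1)\Big).
\]
By the Kronecker--Weyl theorem, the average of the bracket over $[T,2T)$ tends to $\int\varphi\,d\mu$. With (\ref{mass}), we get
\begin{equation}\label{moment1}
\liminf_{\nu\to\infty}\int\varphi X_\nu\,dv\ge\int\varphi\,d\mu .
\end{equation}

\subsection{Transversality}

For $t\in[T,2T)$ and a real vector $u=(u_0,u_3,\dots,u_{k'})$, define the row $W_t(u)$ by
\[
W_t(u)v:=2\pi\ii\sum_{j=3}^ku_je_j(t)\xi_j+2\pi\ii\frac Tt\sum_{j=k+1}^{k'}u_je_j(t)\zeta_j-u_0\frac{T^2}{t^2}f_1(t)v .
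\]
If $L\ge1$, let $\Gamma_T$ be the lattice of the points $(m/T^2,x,\widetilde x/T)$, and let $z_T$ be a shortest non-zero vector of $\Gamma_T$. Let $\mathcal U_T$ consist of $(0,u_T^1,0)$ and $(0,u_T^2,0)$, from Lemma \ref{lat1}, and also of $z_T/|z_T|$ if $L\ge1$.

For $0<\gamma<1$, we say that $(t,v)$ is \emph{$\gamma$-transversal} if
\begin{equation}\label{trans}
|(sf_0'(t)+\sigma W_t(u))v|\ge\gamma(|s|+|\sigma|)\quad\text{for all }s,\sigma\in\mathbb R,\ u\in\mathcal U_T,
\end{equation}
and, in case $L\ge1$, also $|f_1(t)v|\ge\gamma$. These conditions involve only $w$.

For a unit vector $u$, with $u_0=0$ if $L=0$, the rows $f_0'(t)$ and $W_t(u)$ are linearly independent. Indeed, only the first involves $\xi_2$. The second is non-zero: this is clear if $u_0=0$, and otherwise it involves $\zeta_1$. This holds for all values of the parameters $u$, $|e_j|=1$ and $T/t\in[1/2,1]$, which range over a compact set. So, for $w$ uniform in the unit ball, the pair $(f_0'(t)v,W_t(u)v)\in\mathbb C^2$ has uniformly bounded density and support. The same is true of $f_1(t)v\in\mathbb C$ if $L\ge1$. The pairs of complex numbers that are dependent over $\mathbb R$ form a null set. It follows that the volume of the non-transversal $w$ with $|w|<1$ tends to zero with $\gamma$, uniformly in $t$.

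Let $X_\nu^\gamma(v)$ be defined as $X_\nu(v)$, but integrating only over the $t$ for which $(t,v)$ is $\gamma$-transversal. Integrating first in $\xi_1$ and using (\ref{mass}), we obtain
\begin{equation}\label{loss}
\kappa(\gamma):=\sup_\nu\int_{\mathbb B}(X_\nu-X_\nu^\gamma)\,dv\to0,\qquad\gamma\to0 .
\end{equation}

\subsection{The second moment}

\begin{lemma}\label{moment2}
For each $\gamma$ there is $M_\gamma$ such that $\int_{\mathbb B}(X_\nu^\gamma)^2\,dv\le M_\gamma^2$ for all large $\nu$.
\end{lemma}

\begin{proof}
We fix $\beta\in(0,1/4]$, sufficiently small in terms of $\gamma$, and then take $\nu$ large. In this proof, the constants in $\lesssim$ may depend on $\gamma$ and $\beta$, whereas those in $O(\cdot)$ do not.

\emph{Step 1: reduction to a lattice sum.} For $\tau\le t$ in $I_\nu$, let $G(\tau,t)$ be the set of $v\in\mathbb B$ such that $|f(\tau)v|\le\epsilon(\tau)$, $|f(t)v|\le\epsilon(t)$ and $(t,v)$ is $\gamma$-transversal. On this set,
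\begin{equation}\label{diff}
|(f(t)-f(\tau))v|\le2\epsilon(\tau),
\end{equation}
which is a condition on $w$ alone. Put $d:=|f(t)-f(\tau)|$. Integrating first in $\xi_1$, we find
\[
\vol G(\tau,t)\lesssim\frac{\epsilon(t)^2\epsilon(\tau)^2}{(\epsilon(\tau)+d)^2}.
\]
The second moment is at most twice the integral of $\vol G(\tau,t)/(\epsilon(\tau)\epsilon(t))$ over $\tau\le t$. By (\ref{mass}), it is enough to prove, uniformly in $\tau\in I_\nu$, that
\begin{equation}\label{goal}
\int\frac{\epsilon(t)\,dt}{(\epsilon(\tau)+d)^2}\lesssim1,
\end{equation}
where the integral is over the $t\in I_\nu$ with $t\ge\tau$ and $G(\tau,t)\ne\emptyset$.

Fix $\tau$. For such a time $t\in[T,2T)$, write $t=\tau+m+s$, with $m$ an integer and $-1/2\le s<1/2$. Then $0\le m\le2T$. Associate with $m$ the vectors $x$ and $\widetilde x$ of Appendix \ref{appA} whose entries lie in $[-1/2,1/2)$. Define
\[
D_T(m):=|x|\quad\text{if }L=0,\qquad D_T(m):=|x|+\frac{|\widetilde x|}T+\frac m{T\tau}\quad\text{if }L\ge1 .
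\]
We have $d\gtrsim|s|+D_T(m)$. To see this, look at the coefficients of $f(t)-f(\tau)$. That of $\xi_2$ controls $|s|$, and then those of $\xi_3,\dots,\xi_k$ control $|x|$. That of $\zeta_1$ has modulus $(t-\tau)/(t\tau)\ge m/(4T\tau)$, and then those of $\zeta_j$, $j>k$, control $|\widetilde x|/T$.

The times with $|s|+|x|>\beta$ contribute $\lesssim1$ to (\ref{goal}), by (\ref{mass}). Let $\mathcal M_T$ be the set of integers $m$ arising from the remaining times in $[T,2T)$. Each $m$ belongs to at most two of these sets. After integration in $s$, it remains to prove
\begin{equation}\label{sum}
\sum_T\sum_{m\in\mathcal M_T}\frac{\epsilon_T}{\epsilon(\tau)+D_T(m)}\lesssim1 .
\end{equation}
Here and below, $T$ ranges over the blocks of $I_\nu$ with $2T>\tau$. Thus $\epsilon_T\le\epsilon(\tau)$, $\sum_TT\epsilon_T\le2$ and $\sum_T1/T\le4/\tau$.

\emph{Step 2: large $|x|$.} For $|s|+|x|\le\beta$, Taylor's formula gives
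\begin{equation}\label{taylor1}
f_0(t)-f_0(\tau)=sf_0'(t)+W_t(0,x,0)+O(\beta(|s|+|x|)).
\end{equation}
Suppose that $m\in\mathcal M_T$ violates (\ref{outside}), and take $v\in G(\tau,t)$ for a corresponding time $t$. For small $\beta$, (\ref{trans}) and (\ref{taylor1}) give $|(f_0(t)-f_0(\tau))v|\ge\gamma|x|/2$. By (\ref{diff}), the left-hand side is $O(\epsilon(\tau)+L/\tau)$. So
\[
|x|\le R:=H\,(\epsilon(\tau)+L/\tau),
\]
for a constant $H\ge2$ depending on $\gamma$. For large $\nu$, $R\le1/2$. Consequently, all terms of (\ref{sum}) with $|x|>R$ satisfy (\ref{outside}). By 2) in Lemma \ref{lat1}, they contribute $\lesssim\sum_TT\epsilon_T\lesssim1$.

\emph{Step 3: counting the terms with $|x|\le R$.} We claim that
\begin{equation}\label{claim}
\sum_T\epsilon_T\,\#\{m\in\mathcal M_T:|x|\le R\}\lesssim R,\qquad\epsilon_T\,\#Z_T(R)\lesssim R\ \text{ for each }T .
\end{equation}
For the blocks in which $Z_T(R)$ is not contained in a line, use 1) in Lemma \ref{lat1}. The sets $Z_T(R)$ increase with $T$. So, in all the other blocks, they consist of integer multiples $l(m_*,x_*)$ of one primitive vector of $\Gamma$, with $m_*\ge1$. The zero vector contributes at most $2\epsilon(\tau)$ to either expression. If a non-zero multiple lies in $Z_T(R)$, then $m_*\le2T$, and (\ref{eta}) gives
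\[
\epsilon_T\le\eta(2T)\le|x_*|+Lm_*/T^2 .
\]
We sum the term $|x_*|$ using $|l|\le R/|x_*|$, and the term $Lm_*/T^2$ using $|l|\le2T/m_*$. The non-zero multiples then contribute at most $2R+\sum_T2L/T$ to the first expression, and at most $2R+4L/T$ to the second. This proves (\ref{claim}).

By (\ref{claim}), the terms of (\ref{sum}) with $|x|\le R$ and denominator $\gtrsim R$ have a sum $\lesssim1$. If $L=0$, the proof is complete.

\emph{Step 4: the defective case.} Let $L\ge1$, so that $2/\tau\le R\lesssim1/\tau$. If $T\ge2\tau$, then $m\ge T/4$ and $D_T(m)\ge1/(4\tau)$, so Step 3 applies. At most two blocks remain, with $\tau/2<T<2\tau$. Fix one of them and put
\[
z:=(m/T^2,x,\widetilde x/T)\in\Gamma_T .
\]
We have $D_T(m)\gtrsim|z|$, so Step 3 also covers the remaining terms with $|z|>\beta/T$.

A point of $\Gamma_T$ with $|z|\le\beta/T$ has $|m|\le\beta T$, $|x|\le\beta/T\le R$ and $|\widetilde x|\le\beta$. It is determined by $m$, so there are at most $\#Z_T(R)$ such points. By Lemma \ref{lat2} and (\ref{claim}), those outside $\mathbb Rz_T$ contribute $\lesssim T\epsilon_T\#Z_T(R)\lesssim TR\lesssim1$. The point $z=0$ contributes at most $1$.

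Finally, let $z$ be a non-zero multiple of $z_T$, with $|z|\le\beta/T$, arising from $m\in\mathcal M_T$. Write
\[
f(t)-f(\tau)=(f_0(t)-f_0(\tau))+\frac{f_1(t)-f_1(\tau)}t-\frac{m+s}{t\tau}f_1(\tau).
\]
The first term is given by (\ref{taylor1}). For the other two, $t-\tau=O(\beta T)$ and $f_1(t)-f_1(\tau)=O(\beta)$, and Taylor's formula gives
\begin{align*}
\frac{f_1(t)-f_1(\tau)}t&=W_t(0,0,\widetilde x/T)+O\Big(\frac{|s|+|x|+\beta|\widetilde x|}T\Big),\\
-\frac{m+s}{t\tau}f_1(\tau)&=W_t(m/T^2,0,0)+O\Big(\frac{|s|+\beta m}{T^2}\Big).
\end{align*}
Altogether,
\[
f(t)-f(\tau)=sf_0'(t)+W_t(z)+O\big((\beta+1/T)(|s|+|z|)\big).
\]
For small $\beta$ and large $\nu$, (\ref{trans}) and (\ref{diff}) now imply $\gamma|z|/2\le2\epsilon(\tau)$. So there are $\lesssim\epsilon(\tau)/|z_T|$ such terms, and each is at most $\epsilon_T/\epsilon(\tau)$. Since $0<|z_T|\le\beta/T$, the integer associated with $z_T$ has modulus between $1$ and $T$. By (\ref{eta}), $\epsilon_T\le\eta(2T)\lesssim|z_T|$. These last terms therefore contribute $\lesssim1$, and (\ref{sum}) is proved.
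\end{proof}

\subsection{End of the proof}

Let $E_0$ be the Borel set of the $v\in\mathcal S'\cap\mathbb B$ such that, for each rational $\gamma\in(0,1)$, $X_\nu^\gamma(v)=0$ for all large $\nu$. Every other $v\in\mathcal S'\cap\mathbb B$ satisfies the conclusion of Proposition \ref{div}. So we must show that $\vol E_0=0$.

Let $E\subseteq E_0$ be compact, and let $\Omega$ be open with $E\subseteq\Omega\subseteq\mathbb B$. Choose a continuous $\varphi$ with $\mathbf 1_E\le\varphi\le\mathbf 1_\Omega$. For rational $\gamma$, $\vol(E\cap\{X_\nu^\gamma>0\})\to0$ by dominated convergence. Then (\ref{moment1}), (\ref{loss}), Lemma \ref{moment2} and the Cauchy--Schwarz inequality give
\[
\mu(E)\le\kappa(\gamma)+\limsup_{\nu\to\infty}\int_\Omega X_\nu^\gamma\,dv\le\kappa(\gamma)+M_\gamma\vol(\Omega\setminus E)^{1/2}.
\]
Let $\Omega$ shrink to $E$, and then let $\gamma\to0$. We obtain $\mu(E)=0$, and so $\vol E=0$ by Lemma \ref{cone}. By inner regularity, $\vol E_0=0$. \qed

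\end{document}
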